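# When Monopoly Models Capture Competition: Learning and Pricing in Slowly Drifting Linear Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Market Response Hypothesis asserts that a monopoly demand model, once fitted to data generated under competition, incorporates the reactions of competitors. Cooper, Homem-de-Mello, and Kleywegt showed that in a static market the hypothesis generally fails and least squares pricing has a continuum of limits. We consider any number of sellers who face linear demand with a symmetric positive definite price matrix and intercepts that drift as random walks. Each seller tracks its intercept by exponential smoothing with a small common constant, estimates its slope by projected stochastic approximation, and prices myopically. We prove that the slope estimates converge almost surely to a deterministic limit that does not depend on the initial conditions.

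We identify this limit, up to an error that vanishes with the smoothing constant, when products are substitutes, shocks are nonnegatively correlated, the smoothing is matched to the drift, and the projection intervals are wide enough. With uncorrelated shocks, the hypothesis holds on a weighted average across sellers, for the reaction in which rivals re-estimate their intercepts. It holds for every seller if and only if the shock variances satisfy a balance condition, which symmetric sellers meet. The sellers then reach the consistent conjectures equilibrium. At positive demand levels the limit prices always exceed the Nash prices, and with a single common shock they are Pareto efficient for the sellers. Under these assumptions, recursive least squares has the same limit in duopolies and in symmetric, balanced, and common-shock markets.

## 1 Introduction

Many revenue management systems set prices with a demand model in which the only price is the seller's own. The usual defense is that the model is fitted to data generated under competition, so that the estimated price response already contains the reactions of competitors (Talluri and van Ryzin 2004, p. 186; Phillips 2005, p. 55). Cooper et al. (2015) named this the *Market Response Hypothesis* and tested it in a linear duopoly with constant parameters. They found that when both sellers estimate an intercept and a slope, there is a two-dimensional set of limit prices. The initial conditions decide which limit is reached, and the hypothesis holds at exceptional points at best. They asked for general conditions under which such sellers do better than at the Nash equilibrium.

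In a static market prices can stop moving, after which the data say nothing more about slopes. Later work has mostly kept the static market and added price experiments, and the outcome then depends on their design. We study instead a setting with the following elements:

[A] The level of demand drifts slowly.

[B] Each seller tracks the level by exponential smoothing and estimates its price sensitivity from its whole history, using only its own prices and demands.

[C] Each seller charges the price that is optimal for its current model, and runs no experiments.

Our first result is that the continuum of limits collapses to one point. It holds for any number of sellers with linear demand, a symmetric positive definite price matrix, a small common smoothing constant, and deterministic step sizes.

We then locate this point for substitute products with nonnegatively correlated shocks, when the smoothing is matched to the drift. A monopolist who uses the procedure learns its true slope, up to an error that vanishes with the smoothing constant. In the same sense, symmetric competitors with uncorrelated shocks learn the slope that *includes their rivals' reactions*, where a reaction means re-estimating the intercept and repricing. The Market Response Hypothesis is therefore true for them. We determine exactly which asymmetric markets share this property, and show that in those markets every seller earns more than at the Nash equilibrium. Positively correlated shocks make the models overstate the reactions on average, and a single common shock leads to Pareto-efficient prices.

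Section 2 sets up the model and summarizes the results, and Section 3 discusses earlier work. The analysis is in Section 4, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Preliminaries and Overview of Results

There are $n$ sellers. In period $k=0,1,\dots$ they post prices $p^k\in\mathbb R^n$ and receive demands

$$d^k=\ell^k-Bp^k+\varepsilon^k,\qquad \ell^{k+1}=\ell^k+\gamma(\omega^k+\zeta^k). \tag{1}$$

We call $\ell^k$ the *level*. The matrix $B$ is symmetric and positive definite, with diagonal $b=(b_1,\dots,b_n)$. Every duopoly of Cooper et al. with positive cross-price effects has such a matrix after one seller's demand is multiplied by a constant. This rescaling changes neither prices nor any seller's ranking of outcomes. Prices and demands are not truncated at zero.

The pairs $(\varepsilon^k,\omega^k)$ are i.i.d. with mean zero and finite fourth moments. The covariance matrix of $\varepsilon^k$ is $\Sigma$, and $\sigma_i:=\Sigma_{ii}^{1/2}>0$. The term $\zeta^k$ is a square-integrable function of earlier shocks. Write $\langle x^k\rangle:=\limsup_T T^{-1}\sum_{k<T}x^k$. We assume that with probability 1 (w.p.1),

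$$|\zeta^k|=O(k^{1/4}),\quad \bar\zeta^2:=\langle|\zeta^k|^2\rangle<\infty,\quad |\ell^k|^2=O(k\log k),\quad \liminf_k|\ell^k|^2/k=0. \tag{2}$$

The main example is the random walk, $\zeta^k=0$. It satisfies (2) by the law of the iterated logarithm, the central limit theorem, and the zero-one law. A second example is $\zeta^k=\gamma(\ell^\circ-\ell^k)$. The level then reverts to a fixed mean $\ell^\circ$, and $\bar\zeta=O(\gamma)$.

Vector inequalities are componentwise. The letter $C$ denotes constants that do not depend on $\gamma$, the initial values, or the sample path.

**Modeling Error with Learning.** Seller $i$ keeps exponentially smoothed averages of its own prices and demands,

$$\bar p_i^{k+1}=\bar p_i^k+\gamma(p_i^k-\bar p_i^k),\qquad \bar d_i^{k+1}=\bar d_i^k+\gamma(d_i^k-\bar d_i^k), \tag{3}$$

and an estimate $a_i^k>0$ of the absolute slope of its demand. Its monopoly model and the revenue-maximizing price under that model are

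$$\hat\delta_i^k(p_i)=\bar d_i^k-a_i^k(p_i-\bar p_i^k),\qquad p_i^k=\frac{\bar d_i^k+a_i^k\bar p_i^k}{2a_i^k}. \tag{4}$$

Let $u_i^k:=p_i^k-\bar p_i^k$, and let $e_i^k:=d_i^k-\hat\delta_i^k(p_i^k)$ be the forecast error. The slope is updated by

$$a_i^{k+1}=\Pi_i\left(a_i^k-u_i^ke_i^k/S_i^{k+1}\right), \tag{5}$$

where $\Pi_i$ projects onto an interval $[a_i^-,a_i^+]\subset(0,\infty)$. Let $\mathcal A$ be the product of these intervals. The initial values $\ell^0,\bar p^0,\bar d^0$ and $a^0\in\mathcal A$ are arbitrary. We consider two step-size rules:

- **(LS)** $S_i^{k+1}=S_i^k+(u_i^k)^2$ with $S_i^0>0$. This is recursive least squares for the regression of $d_i^k-\bar d_i^k$ on $p_i^k-\bar p_i^k$.
- **(SA)** $S_i^k=\gamma k/\theta_i$ for arbitrary constants $\theta_i>0$. This is its stochastic approximation version.

The smoothing is *matched* to the drift if $\operatorname{Cov}(\omega^k)=\Sigma$ and $\mathbb E[\varepsilon^k(\omega^k)^T]$ is symmetric, for instance zero. In that case $\gamma$ is, to first order, the optimal smoothing constant for each seller's level (Muth 1960).

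**Demand Consistency.** Fix a level $\ell$. For a slope vector $a$, let $A:=\operatorname{diag}(a)$ and $G(a):=(A+B)^{-1}$. If prices rest at $p$ and the models predict expected demand correctly there, then (4) gives $\ell-Bp=Ap$. Thus the prices equal

$$p(a):=G(a)\ell .$$

Every slope vector is consistent with the data in this sense. The question is which one the sellers learn.

**The Competitive and Cooperative Solutions.** The expected revenue of seller $i$ is $g_i(p):=p_i(\ell-Bp)_i$. The Nash equilibrium is $p^{\rm N}=p(b)$. If products are substitutes, that is, $B_{ij}\le0$ for $i\ne j$, then $v:=B^{-1}\sigma>0$, and we define

$$a_i^{\rm C}:=\sigma_i/v_i\le b_i .$$

We will see that $p(a^{\rm C})$ is Pareto efficient for the sellers.

**Market Response Hypothesis.** Suppose the slopes have converged to $a$, and seller $i$ runs a price test in which it holds its price at $p_i$. Ignore new shocks, and let the rivals continue to use (3) and (4). For small $\gamma$ their prices converge geometrically to the solution $p_{-i}(p_i)$ of

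$$(\ell-Bp)_j=a_jp_j,\qquad j\ne i .$$

We take this as the reaction function. It is the long-run reaction of Cooper et al. (2015, Section 4.1), in which intercepts re-converge and slopes stay fixed. Because the step sizes in (5) vanish, it describes a long test carried out after a much longer history. It differs from the reaction of a rival who also relearns its true slope, for which Cooper et al. show that the hypothesis cannot hold.

Along the reaction function, $(A+B)p-\ell$ is a multiple of the $i$th unit vector. It follows that $\partial p_j/\partial p_i=G_{ji}/G_{ii}$, and that the demand of seller $i$ is

$$a_ip_i(a)-\pi_i(a)\,\bigl(p_i-p_i(a)\bigr),\qquad \pi_i(a):=1/G_{ii}(a)-a_i . \tag{6}$$

At rest, the seller's model is the line through the same point with slope $-a_i$. The model therefore *captures competition*, meaning that it agrees with (6) at every price, if and only if $a_i=\pi_i(a)$. Equivalently,

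$$2a_iG_{ii}(a)=1 . \tag{7}$$

This is the consistency condition of Bresnahan (1981), written in terms of slopes.

Exactly one positive vector $a^{\rm M}$ satisfies (7) for all $i$. To see this, put $a_i=e^{t_i}$. Then (7) is the first-order condition for $\log\det(A+B)-\frac12\sum_it_i$. Expanding in principal minors shows that this function is the logarithm of a positive combination of all $2^n$ terms $\exp(\frac12\sum_i\pm t_i)$. It is therefore strictly convex and coercive.

We say that the hypothesis *holds for slow drift* if the limit of the slope estimates tends to $a^{\rm M}$ as $\gamma\to0$.

**Overview of Main Results.** Theorem 1 shows that under (SA), for small $\gamma$ and a random-walk level, the slopes converge w.p.1 to a deterministic point $a^*+O(\gamma)$. It also bounds the effect of other level dynamics, such as mean reversion.

The other results concern matched smoothing, substitutes, and nonnegative correlations (Assumption M in Section 4.2). Theorem 2 shows that $a^*=a^{\rm M}$ if and only if $\Sigma$ is a multiple of $\operatorname{diag}(a^{\rm M})$. We call such markets *balanced*. Theorem 3 compares the limit with the competitive and cooperative solutions. Theorem 4 proves convergence under (LS) in four classes of markets, including all duopolies and all balanced markets that satisfy Assumption M.

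## 3 Literature Review

The study of least squares learning by duopolists who ignore each other goes back to Kirman (1975, 1983), who found the continuum of limits. Cooper et al. (2015), our starting point, extended this finding to asymmetric sellers. They obtain a unique limit only when each seller treats one of its two parameters as known.

Three recent papers consider monopoly models in markets with constant demand parameters. Wu and Zeevi (2026) obtain path-dependent limits under sublinear exploration and convergence to the Nash equilibrium under persistent exploration. Baek et al. (2026) show in a fluid limit that price correlation can arise endogenously. It produces prices above the Nash prices when the initial exploration lies in certain cones, and the limit depends on that exploration. Light and Wang (2026) obtain conjectural variations equilibria whose conjectures are determined by the correlation of the sellers' experiments, with independent experiments giving the Nash equilibrium. In our setting there are no experiments and the initial history is irrelevant. In balanced markets the learned conjectures also agree with the rivals' actual reactions.

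Consistent conjectures have been supported by evolutionary arguments (Dixon and Somma 2003) and by iterations in which players respond to each other's conjectures (Calderone et al. 2023). Our sellers do not know that they have competitors. Janjgava and Slobodyan (2011) and Cho and Williams (2024) obtain episodes of collusive behavior from the escape dynamics of learning rules, whereas we study almost sure limits. Den Boer (2015) studies a monopolist who tracks a changing demand level.

Our methods draw on three classical ideas. The averaging argument is a form of the Poisson equation method (Benveniste et al. 1990). The energy argument in Lemma 1 is related to the use of positivity in adaptive control (Ljung 1977). The equality of regression and response behind Theorem 2 is a fluctuation-dissipation relation (Kubo 1966). What we add is that the sellers' own learning leads them, in balanced markets, to the slopes at which this relation holds.

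## 4 Dynamics of Monopoly Models under Drift

### 4.1 The Case with Arbitrary Drift Covariance

**Averaged Dynamics.** Let $y^k:=A^ku^k$ and $z^k:=\ell^k-\bar d^k-B\bar p^k$. By (1) and (4),

$$2y^k=\bar d^k-A^k\bar p^k=\ell^k-z^k-(A^k+B)\bar p^k,\qquad d^k-\bar d^k=z^k+\varepsilon^k-Bu^k . \tag{8}$$

Put $K(a):=I+BA^{-1}$ and $\eta^k:=-\frac12(A^{k+1}-A^k)\bar p^{k+1}$. Then (3) and (8) give

$$\begin{aligned}y^{k+1}&=y^k+\tfrac\gamma2\bigl(z^k+\varepsilon^k-K(a^k)y^k\bigr)+\eta^k,\\ z^{k+1}&=(1-\gamma)z^k+\gamma(\omega^k-\varepsilon^k+\zeta^k).\end{aligned} \tag{9}$$

Let $x^k:=(y^k,z^k)$, let $\Omega$ be the covariance matrix of $\xi^k:=(\varepsilon^k,2\omega^k-2\varepsilon^k)$, and let

$$\mathbf K(a):=\begin{pmatrix}K(a)&-I\\0&2I\end{pmatrix}.$$

The slope of seller $i$ moves in the direction

$$h_i^k:=-\frac{u_i^ke_i^k}{\gamma}=\frac{x_i^k\,\bigl((\mathbf K(a^k)-2I)x^k\bigr)_i}{\gamma a_i^k}-\frac{u_i^k\varepsilon_i^k}{\gamma}. \tag{10}$$

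If the slopes were frozen at $a$ and $\zeta^k=0$, the stationary covariance of $x^k$ would be $\frac\gamma2\mathbf Y(a,\gamma)$, where

$$\mathbf K\mathbf Y+\mathbf Y\mathbf K^T-\tfrac\gamma2\mathbf K\mathbf Y\mathbf K^T=\Omega . \tag{11}$$

The eigenvalues of $\mathbf K$ are positive, because $BA^{-1}$ is similar to $A^{-1/2}BA^{-1/2}$. Hence the linear operator in (11) is invertible at $\gamma=0$. Its inverse is smooth on $\mathcal A\times[0,\gamma_0]$ for some $\gamma_0>0$, which we decrease below as needed.

With frozen slopes the mean of $h_i^k$ would be $H_i(a,\gamma)/a_i$, where

$$H_i(a,\gamma):=\tfrac12\bigl((\mathbf K-2I)\mathbf Y(a,\gamma)\bigr)_{ii},\qquad i=1,\dots,n.$$

Let $Y(a)$ be the upper left $n\times n$ block of $\mathbf Y(a,0)$. The diagonal of (11) shows that

$$H_i(a,0)=\sigma_i^2/4-Y_{ii}(a). \tag{12}$$

We call $\hat a\in\mathcal A$ a *$\gamma$-equilibrium* if

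$$(a_i-\hat a_i)H_i(\hat a,\gamma)\le0\quad\text{for all }a\in\mathcal A\text{ and all }i. \tag{13}$$

At an interior point this says that $H(\hat a,\gamma)=0$.

**Convergence.** The following theorem places no sign restrictions on cross-price effects or correlations.

**Theorem 1.** *There is $\gamma_0>0$, depending only on $B$, $\Omega$, and $\mathcal A$, such that the following hold.*

*(a) For each $\gamma\in[0,\gamma_0]$ there is a unique $\gamma$-equilibrium $a(\gamma)$. With $a^*:=a(0)$, it satisfies $|a(\gamma)-a^*|\le C\gamma$.*

*(b) Let $0<\gamma\le\gamma_0$, assume (1)–(2), and let the sellers use (SA). Then from any initial values, w.p.1,*

$$\limsup_k|a^k-a(\gamma)|^2\le C\bar\zeta/\sqrt\gamma,\qquad \bigl\langle|p^k-G(a^k)\ell^k|^2\bigr\rangle\le C(\gamma+\bar\zeta^2).$$

*In particular, $a^k\to a(\gamma)$ w.p.1 if the level is a random walk.*

For the mean-reverting level of Section 2, the slopes eventually stay within $O(\gamma^{1/4})$ of $a^*$. In both examples, prices fluctuate with mean square $O(\gamma)$ around $p(a^k)$ evaluated at the current level.

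**Intuition for the Theorem and Intermediate Results.** By (12), a seller lowers its slope estimate when the variance of $y_i$ exceeds a fixed target. All the slopes affect each of these variances. The key fact is that, as a function of the *reciprocal* slopes, the vector of variances is a strictly monotone map.

**Lemma 1.** *There are $\kappa,\gamma_0>0$ such that for all $a,a'\in\mathcal A$ and $\gamma\in[0,\gamma_0]$,*

$$\sum_i\frac{a_i-a_i'}{a_ia_i'}\bigl(H_i(a,\gamma)-H_i(a',\gamma)\bigr)\le-\kappa|a-a'|^2 .$$

*Proof.* Let $X(t)$ consist of the first $n$ rows of $e^{-\mathbf Kt}\Omega^{1/2}$, and let $Z(t)$ consist of the other rows. Then

$$Y=\int_0^\infty XX^Tdt,\qquad X'=-KX+Z .$$

Neither $Z$ nor $X(0)$ depends on $a$, and $X(0)X(0)^T=\Sigma$.

Use the coordinates $\nu_i=1/a_i$. Let $\partial$ denote the derivative when $A^{-1}$ moves in the direction of a diagonal matrix $\Delta\ne0$. The matrix $U:=\partial X$ decays exponentially and satisfies $U(0)=0$ and

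$$B^{-1}U'=-(B^{-1}+A^{-1})U-\Delta X .$$

Multiply by $U^T$, take the trace, and integrate. The left side integrates to zero because $B^{-1}$ is symmetric. Using (12), we obtain

$$\sum_i\Delta_{ii}\,\partial H_i(a,0)=-2\int_0^\infty\operatorname{tr}(U^T\Delta X)\,dt=2\int_0^\infty\operatorname{tr}\bigl(U^T(B^{-1}+A^{-1})U\bigr)dt .$$

This is positive, since $U'(0)=-B\Delta X(0)\neq0$.

Thus the Jacobian of $H(\cdot,0)$ with respect to $\nu$ has positive definite symmetric part. By compactness and smoothness, the same holds uniformly on $\mathcal A\times[0,\gamma_0]$ for small $\gamma_0$. Integrating along the segment from $\nu'$ to $\nu$ proves the lemma, because $\nu_i-\nu_i'=-(a_i-a_i')/(a_ia_i')$. □

The next lemma justifies the averaging. Its proof, in the Appendix, must allow for the fact that a small change of slope is multiplied by an unbounded price in $\eta^k$.

**Lemma 2.** *Let $0<\gamma\le\gamma_0$, let the sellers use (SA) or (LS), and let $f$ be Lipschitz on $\mathcal A$. Then w.p.1,*

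$$\liminf_kS_i^k/k>0,\qquad |x^k|+|\varepsilon^k|=O(k^{1/4}),\qquad \langle|x^k|^2\rangle\le C(\gamma+\bar\zeta^2).$$

*Moreover, if $q^k$ is an entry of $x^k(x^k)^T/\gamma-\frac12\mathbf Y(a^k,\gamma)$, or if $q^k=h_i^k-H_i(a^k,\gamma)/a_i^k$, then w.p.1,*

$$\limsup_T\Bigl|\frac1T\sum_{k<T}f(a^k)q^k\Bigr|\le C\max|f|\,\bigl(\bar\zeta/\sqrt\gamma+\bar\zeta^2/\gamma\bigr).$$

**Proof of Theorem 1.** A fixed point of $a\mapsto\Pi(a+H(a,\gamma))$ exists by Brouwer's theorem and satisfies (13). If $\hat a$ satisfies (13), then Lemma 1 gives

$$\sum_i\frac{a_i-\hat a_i}{a_i\hat a_i}H_i(a,\gamma)\le-\kappa|a-\hat a|^2\qquad\text{for all }a\in\mathcal A. \tag{14}$$

If $a$ is also a $\gamma$-equilibrium, the left side is nonnegative, so $a=\hat a$. If $a=a^*$, the left side is at least $-C\gamma|a^*-\hat a|$, because $H(a^*,\gamma)=H(a^*,0)+O(\gamma)$. This proves (a).

For (b), equation (8) gives

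$$(A^k+B)p^k=\ell^k-z^k+(B-A^k)u^k .$$

The second bound therefore follows from Lemma 2. The first bound is trivial if $\bar\zeta^2>\gamma$, because $\mathcal A$ is bounded, so suppose $\bar\zeta^2\le\gamma$.

Let $\hat a=a(\gamma)$ and $L^k:=\sum_i(a_i^k-\hat a_i)^2/(\theta_i\hat a_i)$. We have $a_i^{k+1}=\Pi_i(a_i^k+\theta_ih_i^k/(k+1))$, and $\Pi_i$ is nonexpansive. Hence

$$(k+1)(L^{k+1}-L^k)\le2\sum_i\frac{a_i^k-\hat a_i}{\hat a_i}h_i^k+\frac{C|h^k|^2}{k+1}. \tag{15}$$

By Lemma 2, $|h^k|=O(k^{1/2})$ and $\langle|h^k|\rangle<\infty$, so the last term has average zero. Replace $h_i^k$ by $H_i(a^k,\gamma)/a_i^k$, bound the error by Lemma 2, and apply (14). For a constant $c\in(0,1)$ independent of $\gamma$, this gives

$$(k+1)(L^{k+1}-L^k)\le-cL^k+r^k,\qquad\langle r^k\rangle\le C\bar\zeta/\sqrt\gamma .$$

Summing over $k<T$ yields

$$TL^T\le(1-c)\sum_{k<T}L^k+\sum_{k<T}r^k .$$

Since $L^k$ is bounded, dividing by $T$ shows that $c\limsup_kL^k\le\langle r^k\rangle$. □

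### 4.2 The Case with Matched Smoothing

Matching is what makes the procedure reasonable for a seller who believes it is a monopolist. Suppose $n=1$ and $\operatorname{Var}(\omega^k)=q\sigma_1^2$. Solving (11) and (12) gives $a^*=b/(2\sqrt q-1)$ whenever this value lies in $\mathcal A$. This is the true slope exactly when $q=1$.

**Assumption M.** There are $n\ge2$ sellers and the smoothing is matched. The matrix $B$ is irreducible with $B_{ij}\le0$ for $i\ne j$, and $\Sigma$ has nonnegative entries. The projection intervals satisfy $a^-<a^{\rm C}$ and $b<a^+$.

Under matching, the blocks of $\Omega$ satisfy $\Omega_{22}=-4\Omega_{12}$. At $\gamma=0$, equation (11) gives $4\mathbf Y_{22}=\Omega_{22}$ and $(K+2I)\mathbf Y_{12}=\Omega_{12}+\mathbf Y_{22}=0$ for the corresponding blocks. Therefore

$$KY+YK^T=\Sigma,\qquad Y=\int_0^\infty e^{-Kt}\Sigma e^{-K^Tt}dt . \tag{16}$$

We write $Y(a;\Sigma)$ to show the dependence on $\Sigma$, which is linear. Under Assumption M, both $G(a)$ and $e^{-Kt}$ for $t>0$ have positive entries. Thus $Y(a;\Sigma)$ is monotone in $\Sigma$ entrywise, as well as in the positive semidefinite order.

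**Proposition 1.** *Under Assumption M, $a^{\rm C}\le a^*<b$, and $a^*$ is the unique solution in $\mathcal A$ of*

$$Y_{ii}(a)=\sigma_i^2/4,\qquad i=1,\dots,n. \tag{17}$$

*If all correlations $\Sigma_{ij}/(\sigma_i\sigma_j)$ are at least $\rho>1/2$, then $a^*\le a^{\rm C}/(2\rho-1)$.*

**Market Response Hypothesis.** We can now compare the learned slopes with the true slopes in (6).

**Theorem 2.** *Suppose Assumption M holds.*

*(a) With $\pi_i=\pi_i(a^*)$ and $G=G(a^*)$,*

$$\sum_i\frac{\sigma_i^2G_{ii}}{2a_i^*}\,(\pi_i-a_i^*)=\sum_{i\ne j}G_{ij}\Sigma_{ij}. \tag{18}$$

*Hence this weighted average of the sellers' slope errors is zero if the shocks are uncorrelated, and positive otherwise.*

*(b) The Market Response Hypothesis holds for slow drift, that is, $a^*=a^{\rm M}$, if and only if the market is balanced.*

*Proof.* Note that $GK=A^{-1}$. Multiplying (16) by $G$ and taking traces gives $2\operatorname{tr}(A^{-1}Y)=\operatorname{tr}(G\Sigma)$. By (17),

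$$\sum_i\sigma_i^2\Bigl(\frac1{2a_i^*}-G_{ii}\Bigr)=\sum_{i\ne j}G_{ij}\Sigma_{ij}.$$

Since $1/G_{ii}=a_i^*+\pi_i$, this is (18).

For (b), substitution in (16) shows that for every $a$,

$$Y(a;A)=\tfrac12AG(a)A . \tag{19}$$

By (7), it follows that $Y_{ii}(a^{\rm M};A^{\rm M})=a_i^{\rm M}/4$. If $\Sigma$ is a multiple of $A^{\rm M}$, then $a^{\rm M}$ solves (17). The proof of Lemma 1 applies to any box of positive slopes, so (17) has only one positive solution. Thus $a^*=a^{\rm M}$.

Conversely, suppose $a^*=a^{\rm M}$. The left side of (18) vanishes, so $\Sigma$ is diagonal. Let $\tau:=\max_j\sigma_j^2/a_j^{\rm M}$, attained at $i$, and put $\Sigma':=\tau A^{\rm M}-\Sigma$. Then

$$0=\frac{\tau a_i^{\rm M}-\sigma_i^2}{4}=Y_{ii}(a^{\rm M};\Sigma')=\sum_j\Sigma'_{jj}\int_0^\infty\bigl((e^{-Kt})_{ij}\bigr)^2dt .$$

Each integral is positive and each $\Sigma'_{jj}$ is nonnegative. Hence $\Sigma'=0$. □

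Equation (19) explains the result. At the limit in a balanced market, the covariance of the price deviations $u=A^{-1}y$ is proportional to $G$. The regression coefficient of a rival's price deviation on that of seller $i$ is then $G_{ji}/G_{ii}$, which is also the slope of the rival's reaction function. The bias from omitting the rivals' prices thus equals the effect of their reactions.

**Effects of Modeling Error on Revenues.** The next result gives conditions of the kind requested by Cooper et al.

**Theorem 3.** *Suppose Assumption M holds. Fix any level $\ell>0$ and let $p^*:=p(a^*)$.*

*(a) We have $p^{\rm N}<p^*\le p(a^{\rm C})$, and at least one seller earns strictly more at $p^*$ than at $p^{\rm N}$.*

*(b) If the market is balanced, every seller earns strictly more at $p^*$ than at $p^{\rm N}$.*

*(c) If there is a single common shock, $\Sigma=\sigma\sigma^T$, then $p^*=p(a^{\rm C})$, and $p^*$ is Pareto efficient for the sellers among nonnegative price vectors.*

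*Proof.* We have $p(a)-p(a')=G(a)(A'-A)p(a')$, so the price inequalities follow from Proposition 1.

Let $d^*:=A^*p^*$ be the demand at $p^*$. On the set where all prices and demands are positive, $\log g_i$ is concave. Its gradient at $p^*$ is the $i$th row of $A^*-B$ divided by $d_i^*$. Since $Bv=A^{\rm C}v$, every $p\ne p^*$ in this set satisfies

$$\sum_iv_id_i^*\bigl(\log g_i(p)-\log g_i(p^*)\bigr)<v^T(A^*-A^{\rm C})(p-p^*).$$

The inequality is strict because $\sum_iv_id_i^*\log p_i$ is strictly concave. For $p=p^{\rm N}$ the right side is at most zero, which proves (a).

In case (c), Proposition 1 with $\rho=1$ gives $a^*=a^{\rm C}$, so the right side vanishes for every $p$. A Pareto improvement would have positive prices and demands, and is therefore impossible.

In case (b), $p_i^*$ maximizes revenue along the true demand curve (6), because the model of seller $i$ agrees with that curve. Suppose seller $i$ charged $p_i^{\rm N}$ instead. Since $a_j^*<b_j$, its rivals' reactions would strictly exceed their Nash prices. It would then earn strictly more than $g_i(p^{\rm N})$, and so it does at $p^*$ as well. □

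**Symmetric Markets.** Call a market *symmetric* if $B_{ii}=\beta$, $B_{ij}=-c/(n-1)$ with $0<c<\beta$, the $\sigma_i$ are equal, and all correlations equal $\rho\ge0$. By uniqueness, $a^{\rm M}$ and $a^*$ have equal components. In particular, the market is balanced when $\rho=0$.

Put $\mu_1:=\beta-c$, $\mu_2:=\beta+c/(n-1)$, and $w:=\rho+(1-\rho)/n$. Diagonalizing (16) turns (17) into

$$\frac{wa}{a+\mu_1}+\frac{(1-w)a}{a+\mu_2}=\frac12 .$$

For two sellers the solution is

$$a^*=\sqrt{\beta^2-(1-\rho^2)c^2}-\rho c .$$

For example, let $\beta=\ell_i=1$ and $c=0.6$, so that the Nash price is $0.71$. The limit price is $0.83$ for $\rho=0$ and $1.05$ for $\rho=1/2$. For $\rho=1$ it is the joint revenue maximizing price, $1.25$.

For any $n$ and equal levels, the ratio of the limit price to the cooperative price is $2\mu_1/(a^*+\mu_1)$. As $c\uparrow\beta$, this ratio tends to $\max\{2-1/w,0\}$, while the corresponding ratio for the Nash price tends to zero. Since $w\to\rho$ as $n\to\infty$, the threshold $1/2$ in Proposition 1 cannot be lowered.

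### 4.3 The Case with Least Squares Step Sizes

Under (LS) the sellers' relative step sizes change over time, so (14) alone does not give convergence. In the following markets, a comparison argument first brings the slopes near $a^*$, where the relative step sizes are almost constant.

**Theorem 4.** *Suppose Assumption M holds and the market is a duopoly, is balanced, is symmetric, or has a single common shock. Then there is $\gamma_1>0$ with the following property. If $0<\gamma\le\gamma_1$, (2) holds with $\bar\zeta=0$, and the sellers use (LS), then $a^k\to a(\gamma)$ w.p.1 from any initial values.*

Thus, under Assumption M, least squares converges in every market for which Theorem 2 establishes the Market Response Hypothesis.

## 5 Concluding Remarks

In the markets studied here, sellers who track a drifting demand level have a predictable long-run outcome. Under Assumption M it lies above the Nash prices and at or below a Pareto-efficient price vector. For the reaction in which rivals re-estimate intercepts, the conventional defense of monopoly models is right on average when shocks are uncorrelated, and right for each seller in balanced markets. With positively correlated shocks, sellers mistake joint price movements for reactions, and a single common shock takes them all the way to cooperative prices.

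Several restrictions remain. Demand is linear with a symmetric price matrix, the smoothing constant is small and common, and we give no rate of convergence. Convergence in general markets is proved only for (SA). Whether (LS) converges in every market covered by Theorem 1 is open.

## Appendix

Below, $D$ and $\delta$ denote positive constants that may depend on $\gamma$ and the sample path. We use the following strong law (Hall and Heyde 1980, Theorem 2.18). If $R^k$ are martingale differences with conditional second moments $V^k$, then $T^{-1}\sum_{k<T}R^k\to0$ almost surely on the event $\sum_{k\ge1}V^k/k^2<\infty$.

**Proof of Lemma 2.** *Step 1: preliminary bounds.* Finite fourth moments and the Borel–Cantelli lemma give $|\varepsilon^k|+|\omega^k|=O(k^{1/4})$. By (2) and (9),

$$|z^k|+|\ell^{k+1}-\ell^k|=O(k^{1/4}),\qquad\langle|z^k|^2\rangle<\infty .$$

Let $\|y\|^2:=y^TB^{-1}y$ and $F:=I-\frac\gamma2K$. For small $\gamma$ and all $a\in\mathcal A$,

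$$\|Fy\|^2=(1-\gamma)\|y\|^2-\gamma y^TA^{-1}y+\tfrac{\gamma^2}4\|Ky\|^2\le(1-\gamma)\|y\|^2 .$$

Thus $F$ contracts by the factor $1-\gamma/2$, and so does $F^T$ in the dual norm. By (3) and (8),

$$\bar p^{k+1}=F(a^k)^T\bar p^k+\tfrac\gamma2(A^k)^{-1}(\ell^k-z^k).$$

Iterate this recursion, using $|\ell^j|\le|\ell^k|+D(k-j)k^{1/4}$ for $j\le k$. Together with (8), this gives

$$|\bar p^k|+|\bar p^{k+1}|+|y^k|\le D(|\ell^k|+k^{1/4})=O(\sqrt{k\log k}). \tag{A–1}$$

*Step 2: $S_i^k$ grows at least linearly.* This needs proof only under (LS). Fix a seller and drop its index. By (8), $s^k:=d^k-\bar d^k$ is the sum of the seller's nondegenerate noise and a function of earlier shocks. Hence there is a deterministic $\delta_0>0$ such that $|s^k|\ge\delta_0$ with conditional probability at least $\delta_0$. By the strong law, for large $j$ this event occurs in at least $\delta_02^{j-1}$ periods $k\in[2^j,2^{j+1}-2]$.

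We have $\gamma s^k=\bar d^{k+1}-\bar d^k$, $\bar d^k=a^k(\bar p^k+2u^k)$, and $e^k=s^k+a^ku^k$. With (5), these give

$$\gamma|s^k|\le\frac{|\bar p^k|\,|u^k|\,(|s^k|+C|u^k|)}{S^{k+1}}+C(|u^k|+|u^{k+1}|).$$

So if $|s^k|\ge\delta_0$, then either $|u^k|+|u^{k+1}|\ge\delta$ or $|\bar p^k||u^k|\ge\delta S^{k+1}$. Let $m_j:=S^{2^j}$. Summing over these periods and using (A–1), we obtain, for some fixed $\delta>0$ and all large $j$,

$$m_{j+1}\ge m_j+\delta\min\{2^j,\,m_j^2/j\}.$$

If $m_j\le3j/\delta$ for all large $j$, then $1/m_j-1/m_{j+1}\ge\delta/(4j)$ for all large $j$. This is impossible because the harmonic series diverges. Hence $m_j>3j/\delta$ for arbitrarily large $j$. For such $j$ we have $m_{j+1}\ge\min\{4m_j,\delta2^j\}$, so the inequality $m_j>3j/\delta$ persists. Induction then shows that $m_j/2^j$ is bounded away from zero.

*Step 3: growth of $y^k$.* By Step 2,

$$|a^{k+1}-a^k|\le D|y^k|(|y^k|+k^{1/4})/k .$$

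By (A–1), it follows that $\|\eta^k\|\le\vartheta_k\|y^k\|$, where

$$\vartheta_k:=D(|\ell^k|+k^{1/4})(|y^k|+k^{1/4})/k .$$

Whenever $\vartheta_k\le\gamma/4$, equation (9) gives

$$\|y^{k+1}\|\le(1-\gamma/4)\|y^k\|+\tfrac\gamma2\|z^k+\varepsilon^k\| . \tag{A–2}$$

For large $k$, each of two conditions ensures $\vartheta_k\le\gamma/4$. The first is $|\ell^k|^2\le\delta k$ for a suitably small $\delta$. The second is $\|y^k\|\le k^{1/3}$.

By (2) and the bound on the increments of $\ell^k$, there are arbitrarily large $j$ such that the first condition holds throughout $[j,j+j^{1/5}]$. By (A–1) and (A–2), the second condition holds at the end of such an interval, and (A–2) then preserves it forever. Thus (A–2) holds for all large $k$. Consequently,

$$|x^k|=O(k^{1/4}),\qquad \bar x^2:=\langle|x^k|^2\rangle<\infty,\qquad a^{k+1}-a^k\to0 .$$

Also $\vartheta_k\to0$, so $\langle|\eta^k|^2\rangle=0$.

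*Step 4: averaging.* Let $\mathbf F_k:=I-\frac\gamma2\mathbf K(a^k)$ and $W^k:=x^k(x^k)^T$. By (9),

$$x^{k+1}=\mathbf F_kx^k+(0,\gamma\zeta^k)+\tfrac\gamma2\xi^k+(\eta^k,0).$$

Expanding the outer product gives

$$W^{k+1}=\mathbf F_kW^k\mathbf F_k^T+\tfrac{\gamma^2}4\Omega+R^k+E^k .$$

Here $R^k$ consists of $\frac{\gamma^2}4(\xi^k(\xi^k)^T-\Omega)$ and the cross terms between $\xi^k$ and $\mathbf F_kx^k+(0,\gamma\zeta^k)$. It is a martingale difference with conditional second moment $O(k^{1/2})$. The matrix $E^k$ collects the remaining terms, each of which contains $\zeta^k$ or $\eta^k$. By the Cauchy–Schwarz inequality,

$$\langle|E^k|\rangle\le C(\gamma\bar x\bar\zeta+\gamma^2\bar\zeta^2).$$

Let $\mathcal L_k$ be the operator on the left side of (11) at $a^k$. Then

$$W^k-\tfrac\gamma2\mathbf Y(a^k,\gamma)=\tfrac2\gamma\,\mathcal L_k^{-1}\bigl(W^k-W^{k+1}+R^k+E^k\bigr).$$

Multiply by $f(a^k)$ and average over $k$. The terms $W^k-W^{k+1}$ contribute zero in the limit by summation by parts, because $a^{k+1}-a^k\to0$, $|W^k|=o(k)$, and $\bar x<\infty$. The terms $R^k$ contribute zero by the strong law. The terms $E^k$ contribute at most $C\max|f|(\bar x\bar\zeta+\gamma\bar\zeta^2)$.

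Taking $f=1$ and the trace gives $\bar x^2\le C(\gamma+\bar x\bar\zeta+\gamma\bar\zeta^2)$, so $\bar x\le C(\sqrt\gamma+\bar\zeta)$. This proves the assertions about $x^k$. The assertion about $h_i^k$ follows from (10), since $f(a^k)u_i^k\varepsilon_i^k$ has average zero by the strong law. □

**Lemma A–1.** *Suppose Assumption M holds. Let either (i) $a^\circ>0$ and $\Sigma^\circ=A^\circ$, or (ii) $a^\circ=a^{\rm C}$ and $\Sigma^\circ=\sigma\sigma^T$. Then $\phi_i(\lambda):=Y_{ii}(\lambda a^\circ;\Sigma^\circ)$ is strictly increasing in $\lambda>0$. In case (ii), $\phi_i(\lambda)=\lambda\sigma_i^2/(2\lambda+2)$.*

*Moreover, suppose $a>0$ and $a_i=\lambda a_i^\circ$. If $a\le\lambda a^\circ$, then $Y_{ii}(a;\Sigma^\circ)\ge\phi_i(\lambda)$. If $a\ge\lambda a^\circ$, then $Y_{ii}(a;\Sigma^\circ)\le\phi_i(\lambda)$.*

*Proof.* (i) By (19),

$$\phi_i(\lambda)=\tfrac12(a_i^\circ)^2\bigl((A^\circ+B/\lambda)^{-1}\bigr)_{ii},$$

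which is strictly increasing. If $a\le\lambda a^\circ$, then $\Sigma^\circ\succeq A/\lambda$ and $G(a)\succeq G(\lambda a^\circ)$ in the positive semidefinite order. Hence (19) gives

$$Y_{ii}(a;\Sigma^\circ)\ge a_i^2G_{ii}(a)/(2\lambda)\ge\phi_i(\lambda).$$

If $a\ge\lambda a^\circ$, all these inequalities reverse.

(ii) The formula for $\phi_i$ follows from $K(\lambda a^{\rm C})\sigma=(1+1/\lambda)\sigma$.

Suppose $a\le\lambda a^{\rm C}$, and let $s:=1+1/\lambda$. Then $((1+s)A+B)v\le(2\lambda+2)\sigma$. The matrix on the left has a nonnegative inverse, so

$$\int_0^\infty e^{-st}(e^{-Kt}\sigma)_i\,dt=a_i\bigl(((1+s)A+B)^{-1}\sigma\bigr)_i\ge\frac{\lambda\sigma_i}{2\lambda+2}.$$

By the Cauchy–Schwarz inequality,

$$Y_{ii}=\int_0^\infty(e^{-Kt}\sigma)_i^2\,dt\ge2s\Bigl(\frac{\lambda\sigma_i}{2\lambda+2}\Bigr)^2=\phi_i(\lambda).$$

Now suppose $a\ge\lambda a^{\rm C}$. Put $t_j:=Y_{jj}^{1/2}/a_j$, and let $\tau:=\max_jt_j/v_j$ be attained at $m$. Then $a_mt_m\ge\lambda\tau\sigma_m$ and $(Bt)_m\ge\tau\sigma_m$. Use (16), the bound $Y_{jm}\le(Y_{jj}Y_{mm})^{1/2}$, and $B_{mj}\le0$ for $j\neq m$ to obtain

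$$\sigma_m^2/2=(KY)_{mm}\ge a_mt_m\bigl(a_mt_m+(Bt)_m\bigr)\ge\lambda(\lambda+1)\tau^2\sigma_m^2 .$$

Therefore $Y_{ii}=(a_it_i)^2\le\lambda^2\tau^2\sigma_i^2\le\phi_i(\lambda)$. □

**Proof of Proposition 1.** The entries of $Y$ are positive, and each row of $B$ has a negative entry. Hence

$$2H_i(a,0)=\bigl((BA^{-1}-I)Y\bigr)_{ii}<(b_i/a_i-1)Y_{ii}.$$

If $a_i^*\ge b_i$, then $H_i(a^*,0)<0$, and (13) forces $a_i^*=a_i^-<b_i$. This contradiction shows that $a^*<b$.

Let $\lambda:=\min_ja_j^*/a_j^{\rm C}$ be attained at $i$, and suppose $\lambda<1$. Since $\Sigma\le\sigma\sigma^T$ entrywise, Lemma A–1 gives $Y_{ii}(a^*)\le\phi_i(\lambda)<\sigma_i^2/4$. Then (12) and (13) force $a_i^*=a_i^+>b_i$, a contradiction. Thus $a^*\ge a^{\rm C}$.

It follows that $a^*$ is interior and solves (17). Any solution of (17) in $\mathcal A$ is a $0$-equilibrium, so the solution is unique.

Finally, let $\lambda:=\max_ja_j^*/a_j^{\rm C}$, and suppose $\Sigma\ge\rho\sigma\sigma^T$ entrywise. Lemma A–1 and (17) give $1/4\ge\rho\lambda/(2\lambda+2)$. For $\rho>1/2$ this means $\lambda\le1/(2\rho-1)$. □

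**Proof of Theorem 4.** Put $\theta_i^k:=\gamma(k+1)/S_i^{k+1}$, so that

$$a_i^{k+1}=\Pi_i\bigl(a_i^k+\theta_i^kh_i^k/(k+1)\bigr).$$

By Lemma 2, $\theta_i^k$ is bounded above and away from zero, and $|\theta_i^k-\theta_i^{k-1}|\le D(1+|u^k|^2)/k$.

Call a sequence *negligible* if its averages tend to zero. If $r^k$ is negligible, summation by parts shows that $\theta_i^kr^k$ is negligible and that

$$\Bigl|\sum_{k=j}^{m-1}\frac{r^k}{k+1}\Bigr|\le\epsilon_j\bigl(2+\log(m/j)\bigr)\quad\text{for all }m>j,\qquad\epsilon_j\to0 . \tag{A–3}$$

Since $\bar\zeta=0$, Lemma 2 shows that $\theta_i^k\bigl(h_i^k-H_i(a^k,\gamma)/a_i^k\bigr)$ is negligible.

Call a box $[\underline a,\overline a]\subseteq\mathcal A$ *$\gamma$-sustained* if both of the following hold for each $i$:

- Either $\overline a_i=a_i^-$, or $H_i(a,\gamma)\ge0$ at some point of the box with $a_i=\overline a_i$.
- Either $\underline a_i=a_i^+$, or $H_i(a,\gamma)\le0$ at some point of the box with $a_i=\underline a_i$.

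*Step 1: the box with $\underline a=\liminf a^k$ and $\overline a=\limsup a^k$ is $\gamma$-sustained.* Suppose the first condition fails for $i$. By compactness there is $\delta>0$ such that $\overline a_i-2\delta>a_i^-$ and

$$\theta_i^kH_i(a^k,\gamma)/a_i^k\le-\delta$$

for all large $k$ with $a_i^k>\overline a_i-2\delta$.

Consider a run $a_i^j,\dots,a_i^m$ of iterates above $\overline a_i-2\delta$. Within the run the projection never raises an iterate. By (A–3), as $j\to\infty$,

$$a_i^m\le a_i^j+o(1)-\tfrac\delta2\log(m/j).$$

Hence every run ends. Since $a^{k+1}-a^k\to0$, every sufficiently late run starts near $\overline a_i-2\delta$ and stays below $\overline a_i-\delta$. This contradicts the definition of $\overline a_i$. The second condition is proved in the same way.

*Step 2: the only $0$-sustained box is $\{a^*\}$.* In balanced, symmetric, and common-shock markets, $\Sigma$ is a nonnegative combination of matrices $\Sigma^\circ$ from Lemma A–1, each with $a^\circ$ proportional to $a^*$. Suppose $\lambda:=\max_j\overline a_j/a_j^*>1$, attained at $i$. Every point of the box with $a_i=\overline a_i$ then satisfies

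$$Y_{ii}(a)\ge Y_{ii}(\lambda a^*)>Y_{ii}(a^*)=\sigma_i^2/4 .$$

By (12), this violates the first condition. Thus $\overline a\le a^*$, and likewise $\underline a\ge a^*$.

In a duopoly, let $c:=-B_{12}$, $\nu_i:=1/a_i$, $\chi_i:=1/(a_i+b_i)$, and $j\ne i$. Solving the three equations in (16) gives

$$(1+b_i\nu_i)Y_{ii}=\frac{\sigma_i^2}2+c\,\frac{\nu_j}{2+b_1\nu_1+b_2\nu_2}\cdot\frac{\Sigma_{12}+c(\chi_1\sigma_1^2+\chi_2\sigma_2^2)/2}{1-c^2\chi_1\chi_2}.$$

Both fractions in the product decrease with $a_j$, so $H_i(a,0)$ increases with $a_j$. In a $0$-sustained box we therefore have $H_i(\overline a,0)\ge0\ge H_i(\underline a,0)$ whenever $\underline a_i<\overline a_i$. Lemma 1 then forces $\underline a=\overline a$. A one-point $0$-sustained box satisfies (13), so the point is $a^*$.

*Step 3: convergence.* By compactness, any limit of $\gamma$-sustained boxes as $\gamma\to0$ is $0$-sustained. Given $\epsilon>0$, Steps 1 and 2 therefore show that $\limsup_k|a^k-a^*|\le\epsilon$ w.p.1 for all $\gamma$ below a deterministic threshold.

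Apply Lemma 2 with $f(a)=a_i^{-2}$ to $(u_i^k)^2=(x_i^k/a_i^k)^2$. It follows that for large $k$,

$$|\theta_i^k/\theta_i-1|\le C(\epsilon+\gamma),\qquad\theta_i:=8(a_i^*)^2/\sigma_i^2 .$$

Now repeat the proof of Theorem 1(b) with these constants $\theta_i$. The $i$th term of the sum in (15) acquires the factor $\theta_i^k/\theta_i$, and the error terms remain negligible. By (13), replacing $H_i(a^k,\gamma)$ by $H_i(a^k,\gamma)-H_i(\hat a,\gamma)$ can only increase that term. Lemma 1 and the Lipschitz continuity of $H$ then give

$$\sum_i\frac{\theta_i^k}{\theta_i}\,\frac{a_i^k-\hat a_i}{a_i^k\hat a_i}H_i(a^k,\gamma)\le-\bigl(\kappa-C(\epsilon+\gamma)\bigr)|a^k-\hat a|^2 .$$

Choose $\epsilon$ and $\gamma_1$ so that $C(\epsilon+\gamma_1)\le\kappa/2$. The rest of that proof applies unchanged, and $a^k\to\hat a=a(\gamma)$ w.p.1. □
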